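# Search Log Sanitization by Multinomial Sampling: A Counting Proof of Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hong, Vaidya, Lu, Karras and Goel sanitize a search log by sampling user-IDs a prescribed number of times for each query-url pair. Their main theorem says that this sampling is $(\epsilon,\delta)$-differentially private when the prescribed counts, held fixed across neighboring logs, satisfy three conditions. We prove the theorem by one counting inequality that treats adding, deleting and replacing a user together. The proof uses only the third condition and gives the stronger guarantee $(0,\delta)$. For fixed feasible counts, the same guarantee follows for the log published by their collaborative protocol, provided the trials are divided among the parties multinomially, or in integral proportional shares with $\epsilon\le2$ or $\delta\le1-1/e$. Examples show that the guarantees can fail for data-dependent counts, rounded shares, or proportional shares outside this range.

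**Index Terms**—Search Log, Differential Privacy, Sampling, Total Variation Distance

## 1 Introduction

A search log records which user posed which query and clicked which url. The link between one user's searches makes the log useful and also makes it dangerous to publish. The differentially private releases of Korolova et al. [9] and Götz et al. [6] discard this link and publish aggregates. Hong et al. [7], [8] retain it: they choose an output count for every query-url pair and then sample that many user-IDs for the pair.

The central result of [7], its Theorem 2, gives three conditions on the counts under which the sampling is $(\epsilon,\delta)$-differentially private. The optimization problem and the Collaborative sEarch Log Sanitization (CELS) protocol of that paper both rest on it. Its proof distinguishes three kinds of neighbors, splits the output space, multiplies likelihood ratios over classes of query-url pairs, and uses an auxiliary theorem to pass from single outputs to events. Replacing a user takes five further subcases and ends in a ratio bound that is false (Sec. 5.2). The only other proof we know is in the conference version [8], which also computes likelihood ratios and covers only addition and deletion.

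### 1.1 Contributions

The sampler's output is not uniform, but the list of records it draws is. Two neighboring logs therefore give uniform distributions on two finite sets, and it suffices to count the lists they share.

- **Simplicity and Strength.** Theorem 1 proves [7, Thm. 2] for all three kinds of neighbors, without cases, likelihood ratios or cited results. As in the proof in [7], both logs use the same count vector. Two of the three conditions are dropped and $\epsilon$ becomes $0$. The remaining condition is necessary.
- **Consequences and Limits.** Theorem 2 allows counts that are chosen privately and always meet that condition. Theorem 3 gives the CELS guarantee [7, Thm. 7] for the published log, with fixed counts and the two ways of dividing trials named in the abstract. Counterexamples show that unrestricted readings of both theorems of [7] are false.

Sec. 2 fixes notation, and Sec. 3.1 and 3.2 contain the whole proof of the main theorem. Sec. 3.3 and 4 derive the consequences, and Sec. 5 gives the counterexamples. Earlier work is discussed in Sec. 6, and Sec. 7 concludes.

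## 2 Preliminaries

### 2.1 Search Log Data

Fix query-url pairs $\phi_1,\dots,\phi_n$. A search log $D$ specifies how many times, $c_{ij}$, each of finitely many users $u_j$ posed $\phi_i$. Put $c_i=\sum_j c_{ij}$. We regard the count $c_{ij}$ as the distinct *records*
$$(u_j,\phi_i,1),\ \dots,\ (u_j,\phi_i,c_{ij}).$$
An absent user has all counts zero. Primed symbols refer to a second log $D'$.

*Definition 1 (Neighbors):* Logs $D$ and $D'$ are *neighbors at $u_j$* if every other user has the same records in both.

This includes the three cases of [7]: deleting, adding and replacing the records of $u_j$.

### 2.2 Privacy Notion

*Definition 2 (Differential Privacy):* An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private on a class of logs if
$$\Pr[\mathcal A(D)\in S]\le e^{\epsilon}\Pr[\mathcal A(D')\in S]+\delta$$
for every ordered pair of neighbors $D,D'$ in the class and every set $S$ of outputs.

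A $(0,\delta)$ guarantee implies an $(\epsilon,\delta)$ guarantee for every $\epsilon\ge0$.

## 3 Differential Privacy Guarantee

This section describes the sampler, proves the main theorem, and then considers how the counts may be chosen.

### 3.1 Multinomial Sampling

*Definition 3 (The Sampler of [7]):* Let $x=(x_1,\dots,x_n)$ be nonnegative integers. For each $i$, the sampler $\mathcal A_x$ performs $x_i$ trials, each selecting user $u_j$ with probability $c_{ij}/c_i$. All trials are independent. The output is the *tally*, which states how often each user was selected for each pair.

The sampler is defined on $D$ when $c_i>0$ for every $i$ with $x_i>0$. We assume this whenever $x$ is used with $D$, and products and sums over $i$ range over these indices. Define the *exposure* of $u_j$ by
$$\rho_j(D,x)=1-\prod_i\Big(\frac{c_i-c_{ij}}{c_i}\Big)^{x_i}.$$
For $\epsilon>0$ and $0<\delta<1$, the conditions of [7, Thm. 2] are:

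- (C1) $x_i=0$ whenever one user holds all records of $\phi_i$;
- (C2) $\prod_i\big(c_i/(c_i-c_{ij})\big)^{x_i}\le e^{\epsilon/2}$ for every $j$;
- (C3) $\rho_j(D,x)\le\delta$ for every $j$.

Call $x$ *feasible* for $D$ if all three hold. The theorem of [7] asserts that $\mathcal A_x$ is $(\epsilon,\delta)$-differentially private on the logs for which $x$ is feasible. The privacy of choosing $x$ is a separate step there [7, Sec. 3.3].

### 3.2 Differential Privacy for Sampling

*Theorem 1:* Let $D,D'$ be neighbors at $u_j$, and let $\mathcal A_x$ be defined on both. For every set $S$ of outputs,
$$\big|\Pr[\mathcal A_x(D)\in S]-\Pr[\mathcal A_x(D')\in S]\big|\le\max\{\rho_j(D,x),\rho_j(D',x)\}.$$
In particular, for fixed $x$, the sampler $\mathcal A_x$ is $(0,\delta)$-differentially private on the logs satisfying (C3).

*Proof:* A trial for $\phi_i$ amounts to drawing one of its $c_i$ records uniformly. So the sampler outputs the tally of a uniformly random *run*: a list of $x_1$ records of $\phi_1$, then $x_2$ records of $\phi_2$, and so on, with repetition allowed. Let $\Omega$ and $\Omega'$ be the sets of runs on $D$ and $D'$. By symmetry, assume $|\Omega|\ge|\Omega'|$.

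Of the $\prod_i c_i^{x_i}$ runs in $\Omega$, exactly $\prod_i(c_i-c_{ij})^{x_i}$ avoid $u_j$, and these all lie in $\Omega'$. Hence $|\Omega\setminus\Omega'|\le\rho_j(D,x)\,|\Omega|$. If $T$ is the set of runs with tally in $S$, then
$$\Pr[\mathcal A_x(D)\in S]=\frac{|T\cap\Omega|}{|\Omega|}\le\frac{|T\cap\Omega'|}{|\Omega|}+\frac{|\Omega\setminus\Omega'|}{|\Omega|}\le\Pr[\mathcal A_x(D')\in S]+\rho_j(D,x).$$
Applying this to the complement of $S$ bounds the difference in the other direction. □

The bound is attained when $D'$ is $D$ with $u_j$ deleted. Then $\rho_j(D',x)=0$, so only the exposure in $D$ matters, and the event that $u_j$ appears has probabilities $\rho_j(D,x)$ and $0$. Thus (C3) is necessary for privacy under deletion of a user, however large $\epsilon$ is.

The same count recovers the ratio bound of [7, Eq. (5)]. An output without $u_j$ comes from the same runs on both logs. If it is possible and $x$ is feasible for both, the ratio of its probabilities is
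$$\frac{|\Omega'|}{|\Omega|}=\frac{1-\rho_j(D,x)}{1-\rho_j(D',x)},$$
which lies in $[e^{-\epsilon/2},e^{\epsilon/2}]$ by (C2).

### 3.3 Differential Privacy with Data-Dependent Counts

The output reveals $x$, so counts chosen from the data must themselves be private. By a standard composition argument, this is also sufficient.

*Theorem 2:* Let $X$ be a possibly randomized rule that, on each log $D$ in a class, always returns counts satisfying (C3) for $D$. Let $\mathcal M(D)=\mathcal A_{X(D)}(D)$, with fresh randomness for the sampler. On that class, if $X$ is $(\epsilon',\delta')$-differentially private, then $\mathcal M$ is $(\epsilon',\delta'+\delta)$-differentially private. Conversely, any guarantee of Definition 2 satisfied by $\mathcal M$ is satisfied by $X$.

*Proof:* Let $w,w'$ be the distributions of $X$ on neighbors $D,D'$, and put $v(x)=\min\{w(x),e^{\epsilon'}w'(x)\}$. Privacy of $X$, applied to the set where $w>v$, gives $\sum_x(w(x)-v(x))\le\delta'$. If $v(x)>0$, then $x$ satisfies (C3) for both logs, so Theorem 1 applies. Since $\sum_xv(x)\le1$,
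$$\begin{aligned}
\Pr[\mathcal M(D)\in S]&\le\delta'+\sum_{x:\,v(x)>0} v(x)\big(\Pr[\mathcal A_x(D')\in S]+\delta\big)\\
&\le e^{\epsilon'}\Pr[\mathcal M(D')\in S]+\delta'+\delta .
\end{aligned}$$
For the converse, $x$ is a function of the tally, so every event about $X$ is an event about $\mathcal M$. □

We make no claim about the Laplace perturbation of [7, Sec. 3.3], since perturbed counts need not satisfy (C3).

## 4 Sanitization Model

This section transfers Theorem 1 to the log published by several parties.

### 4.1 Local Sampling

In CELS, each user belongs to a fixed party among $P_1,\dots,P_r$, and $P_k$ holds $c_i^k$ records of $\phi_i$. Given a *quota* $q_i^k$, party $P_k$ draws that many of these records uniformly and independently. The union of the local tallies is published. The cryptographic subprotocols compute $x$ and this union, and their security is not our subject. We consider two quota rules.

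- **Proportional quotas:** $q_i^k=x_ic_i^k/c_i$. This is the rule written in [7], and it is defined only when these numbers are integers.
- **Multinomial quotas:** each trial for $\phi_i$ is independently assigned to $P_k$ with probability $c_i^k/c_i$.

The proof of [7, Thm. 7] treats the union as a sample of $\mathcal A_x(D)$ because their expectations agree. The distributions agree under the second rule. They can differ under the first, which therefore needs its own argument.

### 4.2 Differential Privacy

Following [7], put $b=\min\{\epsilon/2,\log\frac1{1-\delta}\}$, with natural logarithms. Conditions (C2) and (C3) together say
$$\sum_i x_i\log\frac{c_i}{c_i-c_{ij}}\le b\qquad\text{for every }j.\tag{1}$$

*Theorem 3:* Fix $x$. On the logs for which $x$ is feasible, the published log is $(0,\delta)$-differentially private in each of these settings:

1) the quotas are multinomial;
2) the quotas are proportional, $b\le1$, and only logs with integral quotas are admitted.

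*Proof:* In setting 1, a trial selects any given record of $\phi_i$ held by $P_k$ with probability $(c_i^k/c_i)(1/c_i^k)=1/c_i$. The output is therefore distributed as $\mathcal A_x(D)$, and Theorem 1 applies.

In setting 2, let $D,D'$ be neighbors at $u_j$. Call $\phi_i$ *changed* if $x_i>0$ and $c_{ij}\ne c'_{ij}$. Consider one changed pair, and assume by symmetry that $c_{ij}>c'_{ij}$. A party $P_k$ not holding $u_j$ has the same count $c_i^k\le c'_i$ in both logs. By (1), its two quotas differ by
$$\frac{x_ic_i^k}{c'_i}-\frac{x_ic_i^k}{c_i}=\frac{c_i^k}{c'_i}\cdot\frac{x_i(c_{ij}-c'_{ij})}{c_i}\le\frac{x_ic_{ij}}{c_i}<x_i\log\frac{c_i}{c_i-c_{ij}}\le1 .$$
This difference is a nonnegative integer, so it is zero, which forces $c_i^k=0$. Thus the party holding $u_j$ holds all records of every changed pair, and local sampling equals global sampling on those pairs.

Let $y$ agree with $x$ on changed pairs and be zero elsewhere. The output consists of a sample of $\mathcal A_y$ and an independent remainder with the same distribution on both logs. Condition on the remainder and apply Theorem 1, using $\rho_j(\cdot,y)\le\rho_j(\cdot,x)\le\delta$. □

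The condition $b\le1$ means $\epsilon\le2$ or $\delta\le1-1/e$. The experiments of [7] use $b\le0.1$. Theorem 3 does not cover the parties' views, which contain the exact totals $c_i$.

## 5 Analysis

We now show why the restrictions above are present. Each example has a single query-url pair, so $x$ is a number. Fix $\epsilon>0$ and $0<\delta<1$, and let $D_t$ have $t\ge2$ users with one record each.

### 5.1 Data-Dependent Counts

By (1), the largest feasible count for $D_t$ is $\lfloor b/\log\frac t{t-1}\rfloor$. It tends to infinity, so it differs for some neighbors $D_t,D_{t+1}$. If each log uses its largest feasible count, the output size distinguishes these two with certainty. Hence [7, Thm. 2] would be false if read as allowing an arbitrary feasible vector for each input.

### 5.2 Ratios for a Replaced User

Let $x=1$, let $D$ have $t$ users with $t$ records each, and obtain $D'$ by leaving $u_1$ a single record. All exposures tend to zero, so $x$ is feasible for both logs when $t$ is large. User $u_1$ appears with probabilities $1/t$ and $1/(t^2-t+1)$, whose ratio exceeds $t-1$.

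The ratio bound for all events claimed in [7, Sec. 3.2.3] therefore fails. The sampler also fails the informal paraphrase after [7, Def. 2], which asks for a bounded ratio whenever both probabilities are positive. It does satisfy the definition itself, by Theorem 1.

### 5.3 Proportional Quotas

Suppose $b>1$. Take $D_t$ and $x=t$, with $P_1$ holding only $u_1$ and $P_2$ holding everyone else. Deleting $u_1$ changes the quotas from $(1,t-1)$ to $(0,t)$. On both logs the left side of (1) tends to $1$ for each user present, so $x$ is feasible for large $t$. Yet $u_1$ appears with probability $1$ on one log and $0$ on the other. The threshold in Theorem 3 is thus sharp, even for the weaker $(\epsilon,\delta)$ conclusion.

Rounding quotas down fails for every $b>0$. Let $x=2$, and give each of two parties $t$ users with one record each. Deleting a user of $P_1$ changes the rounded quotas from $(1,1)$ to $(0,1)$. The output size then identifies the input, although $x$ is feasible for both logs when $t$ is large.

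## 6 Related Work

**Search Log Sanitization.** Korolova et al. [9] and Götz et al. [6] studied the release of noisy query and click counts. Hong et al. [8] introduced the sampler, the exposure formula and the ratio for outputs without the differing user. Hong et al. [7] added replacement of a user and the collaborative protocol.

**Sampling and Total Variation.** The principle that releasing a sample costs an additive term equal to the chance of inclusion is well known, and the inequality we use for two uniform distributions is folklore. Barber and Duchi [2] call $(0,\delta)$-privacy *total variation privacy* and discuss the release of one random record. Bonnéry and Jamme [3, Result 1] bound $\delta$ by the largest inclusion probability for sampling designs independent of the data. Balle et al. [1] analyze subsampling through overlapping mixtures. Their parameter for sampling with replacement is the exposure in the case of one pair and one record per user. Here one user may own many records and may change the selection probabilities of everyone else. Our contribution is to observe that numbering the records reduces this situation to the folklore inequality.

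**Data-Dependent Designs.** Bun et al. [4] showed that data-dependent sample sizes, including deterministically rounded proportional allocations, can degrade privacy. Sec. 5.1 and the rounding example are instances of their observation. The truncation in Theorem 2 is a standard device from proofs of composition (see Dwork and Roth [5, App. B]).

## 7 Conclusion

For a fixed count vector, the privacy of multinomial sampling follows from one fact: every run that avoids a user is also a run on any neighbor at that user. This proves the main theorem of [7] with $\epsilon=0$ from its third condition alone.

The proof also shows the limit of the method. A nonempty output names some user, so the exposures of the $m$ users sum to at least $1$, and (C3) forces $\delta\ge1/m$. A nonempty release with smaller $\delta$ requires a different mechanism.
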